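\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fail}{fail}

\title{Efficient Online Sparse Linear Regression\\ Against Almost Every Comparator}
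\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online sparse linear regression, a learner reads only a few of the $d$ features of each example and competes with $k$-sparse linear regressors under square loss. The problem is computationally hard, and the known efficient no-regret algorithms require well-conditioned features. We give a polynomial-time algorithm that makes no assumption on the examples beyond boundedness. It reads $\poly(k,\log d,1/\delta)$ features per round. For {\em every} feature sequence, it has regret $\poly(d)T^{5/6}$ on {\em every} label sequence against all but a $\delta$ fraction of the $k$-sparse regressors, and the exceptional set does not depend on the labels. If the features are i.i.d.\ from an arbitrary distribution, the guarantee covers all coefficients on all but a $\delta$ fraction of the supports. The same method gives a polynomial-time variable selection algorithm for every design matrix, every response and almost every support.
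\end{abstract}

\section{Introduction}

When each feature is a laboratory test or the output of a slow program, a predictor is useful only if it can do without most of them. Such features also tend to be highly redundant: many tests measure nearly the same thing, and the signal may lie in small differences between them. Redundancy is what defeats the standard methods for choosing features.

Online sparse linear regression \citep{Kale14,Zolghadr13} models this situation. In each of $T$ rounds the learner reads $k'$ of the $d$ features of an example, predicts its label, and suffers square loss. It is compared with linear regressors that use $k$ features. \citet{FKK} obtained sublinear regret by enumerating all supports. They also proved that no efficient algorithm does so with $k'=O(k\log d)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even on i.i.d.\ examples, and asked which further assumptions on the examples make the problem tractable. The answers given so far all limit the correlations among the features.

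We show that no such assumption is needed if the learner may read $k'=\poly(k,\log d,1/\delta)$ features and may ignore a $\delta$ fraction of the comparators. There are three results.
\begin{enumerate}
\item For every feature sequence, there is a set of $k$-sparse regressors of measure $1-\delta$ against which an efficient learner has regret $\poly(d)T^{5/6}$, whatever the labels are (Theorem~\ref{thm:main}). The measure is given by a uniformly random support and i.i.d.\ coefficients from any known distribution.
\item If the features are i.i.d.\ from an arbitrary unknown distribution, the same holds for all regressors on a $1-\delta$ fraction of the supports (Theorem~\ref{thm:iid}).
\item For every design matrix and response, one can efficiently find a regressor with $\poly(k,\log(d/\epsilon),1/\delta)$ nonzero coefficients whose loss is within $\epsilon$ of the best loss on a $1-\delta$ fraction of the supports (Theorem~\ref{thm:batch}).
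\end{enumerate}
The order of the quantifiers matters. The exceptional set is fixed before the labels are chosen. The labels may then be tailored to any one of the remaining comparators, so trying random supports is of no use. The dependence of $k'$ on the accuracy also matters. Sampling coordinates from a dense regressor gives excess loss $\epsilon$ with $\poly(k)/\epsilon$ features. Sublinear regret requires $\epsilon$ to vanish with $T$, so that method ends up reading everything.

The proof has three parts. A {\em decoder} takes a noisy sum of $k$ random vectors from an arbitrary dictionary and finds a low-dimensional subspace that nearly contains each summand. The summands themselves may be impossible to identify. A {\em tracker} uses the decoder to maintain a small set of features that nearly spans the comparator's features as the data arrive. Finally, the learner uses this set to reduce the variance of sampling from a dense regressor.

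\section{Related Work and Known Results}

\citet{KKLP} give efficient algorithms for online sparse regression under the restricted isometry property. \citet{Ito17} assume linearly independent features or the compatibility condition, together with labels from a sparse linear model, and \citet{Li25} improve their regret bounds. \citet{Cao26} study the minimax regret when computation is unrestricted.

The batch problem is hard to solve \citep{Natarajan} and hard to approximate \citep{FKT}. Efficient algorithms return regressors whose sparsity is proportional to the restricted condition number \citep{AS}. \citet{LMW} show that this dependence is essentially optimal in the worst case, under a form of the Small-Set Expansion Hypothesis. Our bounds contain no condition number.

Random supports have long been studied for incoherent dictionaries \citep{Tropp,CP}. The closest earlier work is by \citet{CMS}, who were the first to exploit random supports for an arbitrary design. They project out a small set of columns, after which an $\ell_1$-constrained regression has prediction error $\epsilon$ from $\poly(k,\log d,1/\epsilon)$ fully observed samples. They allow extremely large coefficients, which we do not. However, their labels must follow a linear model with independent noise, and their regressor need not be sparse. Sparsifying it by sampling costs $\poly(1/\epsilon)$ features. Step~\ref{st:pin} of Algorithm~\ref{alg:decode} is a variant of their projection idea.

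We borrow several other tools. The hyperbolic link in Section~\ref{sec:decode} belongs to the hypentropy regularizer \citep{GHS}, and we tune its weights as one tunes the prior in rate--distortion theory \citep{Blahut}. We sparsify by Maurey's method \citep{Pisier}, with shared random thresholds as in correlated sampling \citep{Broder}. The tracker combines the reweighting method of \citet{Clarkson} with a ghost sample in the manner of \citet{VC}. The two new ingredients are that the tuned regularizer is nearly {\em additive} on random sums, and that decoys let us call the decoder at adaptively chosen times.

\section{Notation and Setup}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\e_j$ for the $j$th coordinate vector. Examples $(\x_t,y_t)\in\R^d\times[-1,1]$ satisfy $\|\x_t\|\le1$. They are arbitrary, but are fixed before the learner draws its coins. In round $t$ the learner:
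\begin{enumerate}
\item chooses at most $k'$ coordinates and sees $\x_t$ on those coordinates only,
\item predicts $\hat y_t\in[-1,1]$, and then sees $y_t$.
\end{enumerate}
Its regret against a $k$-sparse vector $\w$ with $\|\w\|\le 1$ is
\[ \mathrm{Regret}(\w)\ =\ \E\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\w\cdot\x_t-y_t)^2. \]
Let $\nu$ be any distribution on $[-1/\sqrt k,1/\sqrt k]$ that the learner can sample. Let $\mu_\nu$ be the law of a vector with a uniformly random support of size $k$ and i.i.d.\ coefficients from $\nu$. For example, $\nu$ may be uniform, or it may be the point mass at $1/\sqrt k$, which gives the form of comparator used in the hardness proof of \citet{FKK}.

We assume $k^2\le d$ and $1/\delta\le d$, since otherwise our budget covers all the features. Then $k$ independent uniform elements of $[d]$ are distinct with probability at least $1/2$. We may therefore work with uniform tuples $J=(j_1,\dots,j_k)\in[d]^k$, at the cost of a factor $2$ in $\delta$.

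The letter $C$ denotes sufficiently large absolute constants. Our constructions depend on a horizon $N\ge2$, and we put $\Lambda=\lceil C\log(dN)\rceil$. Every size or tolerance parameter of the decoder and trackers is bounded, together with its reciprocal, by a fixed polynomial in $k,\Lambda,1/\delta$. We choose the constant in $\Lambda$ last, so that the product of $d$, $N$ and any ten of these quantities is at most $e^{\Lambda/2}$. Events of probability $O(e^{-\Lambda})$ are then {\em negligible}, even after our union bounds.

We describe the algorithms as if eigenvectors and solutions of convex programs were computed exactly. All these computations can be carried out to exponentially small error in polynomial time, and the slack in our inequalities absorbs such errors.

Besides the Chernoff and Hoeffding bounds, we use three known results.
\begin{enumerate}
\item Online gradient descent (OGD) on a convex set of diameter $D$, with convex losses whose gradients have norm at most $G$, has regret $O(DG\sqrt N)$ over at most $N$ steps \citep{Zinkevich}.
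\item If $\z_i$ are independent centered vectors with $\|\z_i\|\le b$ and $\sum_i\E\|\z_i\|^2\le V$, then $\Pr[\|\sum_i\z_i\|\ge t]\le2\exp(-t^2/(2V+2bt/3))$ \citep{Pinelis}.
\item There is a learner that reads $k+2$ features, takes time $O(d^kk)$ per round, and has regret $O(d^2\sqrt{kT\log d})$ against every comparator \citep[Theorem 1]{FKK}.
\end{enumerate}

\section{Decoding a random sum}\label{sec:decode}

Let $\Gamma$ be a set of size $H$, which will later be a grid of coefficients. An {\em item} is a pair $\alpha=(j,\gamma)\in[d]\times\Gamma$. We are given a vector $\va_\alpha$ for each item, with $\|\va_\alpha\|\le2^L$ and $L\le\Lambda$, and a vector $\g$ close to a sum of $k$ of them.

The algorithm approximates every item in $L$ iterations, halving the error each time. In one iteration it writes the item's residual as a combination of all the residuals and samples a few terms, called {\em atoms}. It treats $\g$ in the same way, using the same random thresholds. We will see that the atoms sampled for $\g$ are, with high probability, exactly those sampled for its summands. Since this agreement is exact, errors do not accumulate over the iterations.

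We first define the combination. Let $\vr_\phi$ be vectors of norm at most $1$ and $\beta_\phi\ge1/(dH)$ be weights, both indexed by items. Put $\tau=36\Lambda$. For a vector $\vr$, let
\[ F_\beta(\vr)\ =\ \max_{\vv}\Big\{\tau\,\vr\cdot\vv-\tfrac\tau2\|\vv\|^2-\sum_\phi\beta_\phi\big(\cosh(\tau\,\vr_\phi\cdot\vv)-1\big)\Big\}. \]
Let $\vv(\vr)$ be the maximizer, $u_\phi(\vr)=\tau\,\vr_\phi\cdot\vv(\vr)$, and $p_\phi(\vr)=\beta_\phi\sinh u_\phi(\vr)$. The map $\vv(\cdot)$ is the proximal map of a convex function, so it is $1$-Lipschitz. It is characterized by
\begin{equation}\label{eq:opt}
\vr\ =\ \vv(\vr)+\sum_\phi p_\phi(\vr)\,\vr_\phi .
\end{equation}
Taking the inner product with $\tau\vv(\vr)$ gives
\begin{equation}\label{eq:energy}
\tau\|\vv(\vr)\|^2+\sum_\phi u_\phi(\vr)p_\phi(\vr)\ =\ \tau\,\vr\cdot\vv(\vr),
\end{equation}
and every term on the left is nonnegative. If $\vr=\vr_\alpha$, the right side equals $u_\alpha(\vr_\alpha)$. This forces $p_\alpha(\vr_\alpha)\le1$, hence $\sinh u_\alpha(\vr_\alpha)\le dH$ and $u_\alpha(\vr_\alpha)\le\Lambda$. Therefore
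\begin{equation}\label{eq:self}
\|\vv(\vr_\alpha)\|\le\tfrac16,\qquad \sum_\phi u_\phi(\vr_\alpha)p_\phi(\vr_\alpha)\le\Lambda,\qquad 0\le F_\beta(\vr_\alpha)\le\Lambda .
\end{equation}

For $Q\succeq0$ write $\mathcal T(Q)=\I-(\I+Q)^{-1}$. In Algorithm~\ref{alg:decode}, $P$ always denotes the orthogonal projection onto the current $G^\perp$. Atoms are regarded as distinct if they come from different iterations or different items. Only Step~\ref{st:dec} reads $\g$.

\begin{algorithm}[ht]
\caption{\textsc{Decoder}\label{alg:decode}}
\begin{algorithmic}[1]
\STATE Let $M=C\Lambda^2$ and $\eta=\delta_0/(Ck^6H\Lambda^7)$. Let $G=\{\mathbf 0\}$, $Z=\emptyset$, and $Z_\alpha=\emptyset$ for all $\alpha$.
\FOR{$n=0,1,\dots,L-1$}
\STATE Let $\lambda=36\Lambda^216^n$ and $\bar\va_\alpha=2^{n-L}\va_\alpha$. Define, as functions of $P$,
\[ Q_\alpha=\lambda\sum_{\z\in Z_\alpha}P\z\z^\top P,\qquad \tilde Q_\alpha=Q_\alpha+P\bar\va_\alpha\bar\va_\alpha^\top P,\qquad \bar T=\frac1d\sum_\alpha\mathcal T(\tilde Q_\alpha). \]
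\STATE\label{st:pin} While $\bar T$ has an eigenvalue above $\eta^2$, enlarge $G$ by a corresponding eigenvector.
\STATE\label{st:beta} Let $\vr_\alpha=(\I+Q_\alpha)^{-1}P\bar\va_\alpha$. Choose $\beta\ge1/(dH)$ to minimize the convex function
\[ \frac1d\sum_\alpha F_\beta(\vr_\alpha)+\eta^2\|\beta\|_1. \]
\STATE Draw independent thresholds $\Theta_\phi$ uniformly from $[0,1]$.
\STATE\label{st:dec} Let $\vr=(\I+\lambda\sum_{\z\in Z}P\z\z^\top P)^{-1}P\,2^{n-L}\g$. Add to $Z$ every $\vr_\phi$ with $M\beta_\phi<\Theta_\phi\le M|p_\phi(\vr)|$.
\STATE For each $\alpha$, add to $Z_\alpha$ every $\vr_\phi$ with $M\beta_\phi<\Theta_\phi\le M|p_\phi(\vr_\alpha)|$.
\STATE Enlarge $G$ by every $\vr_\phi$ with $\Theta_\phi\le M\beta_\phi$.
\ENDFOR
\STATE Return $U=G+\spn Z$ and the subspaces $U_\alpha=G+\spn Z_\alpha$.
\end{algorithmic}
\end{algorithm}

The algorithm aborts if one of the three sampling conditions (a)--(c) in the proof below is violated. It then returns $U_\alpha=\spn\{\va_\alpha\}$ and $U=\{\mathbf 0\}$, and we count this as a failure. It also replaces $U$ by $\{\mathbf 0\}$ if $\dim U>km$, with $m$ as in the lemma.

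\begin{lemma}\label{lem:decode}
Let $\delta_0\in(0,1)$ and $\zeta=\delta_0/(Ck^3\Lambda^5)$. Algorithm~\ref{alg:decode} runs in polynomial time. The subspaces $U_\alpha$ do not depend on $\g$, have dimension at most $m=\poly(k,H,\Lambda,1/\delta_0)$, and satisfy $\dist(\va_\alpha,U_\alpha)\le1$.

For $J\in[d]^k$, let $\fail(J)$ be the supremum of $\Pr[U\ne U_{\alpha_1}+\dots+U_{\alpha_k}]$ over all items $\alpha_i=(j_i,\gamma_i)$, all $\theta_i\in[1-\zeta,1]$, and all $\g$ with $\|\g-\sum_i\theta_i\va_{\alpha_i}\|\le\zeta$. Then $\E_J[\fail(J)]\le\delta_0$ for uniform $J$.
\end{lemma}

\begin{proof}
{\em The subspaces.} We show by induction that for $n=0,\dots,L$, with the values of $\lambda$ and $\bar\va_\alpha$ for iteration $n$, every item satisfies $|Z_\alpha|\le4M\Lambda n$ and
\begin{equation}\label{eq:inv}
\min_{\vc}\ \Big\|P\Big(\bar\va_\alpha-\sum_{\z\in Z_\alpha}c_\z\z\Big)\Big\|^2+\frac{\|\vc\|^2}{\lambda}\ \le\ 1 .
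\end{equation}
This is clear for $n=0$, and for $n=L$ it gives $\dist(\va_\alpha,U_\alpha)\le1$. Enlarging $G$ preserves \eqref{eq:inv}. The minimum equals $\bar\va_\alpha^\top P(\I+Q_\alpha)^{-1}P\bar\va_\alpha$ and the optimal residual is $\vr_\alpha$, so $\|\vr_\alpha\|\le1$.

Each $\tilde Q_\alpha$ has rank $O(\Lambda^4)$ and norm $e^{O(\Lambda)}$. Hence the potential $\frac1d\sum_\alpha\log\det(\I+\tilde Q_\alpha)$ lies between $0$ and $O(H\Lambda^5)$. Adding a unit vector $\z\in G^\perp$ to $G$ multiplies $\det(\I+\tilde Q_\alpha)$ by $\z^\top(\I+\tilde Q_\alpha)^{-1}\z=1-\z^\top\mathcal T(\tilde Q_\alpha)\z$. So each addition in Step~\ref{st:pin} lowers the potential by at least $\eta^2$, and there are $O(H\Lambda^5/\eta^2)$ additions.

In Step~\ref{st:beta} we have $\partial F_\beta(\vr)/\partial\beta_\phi=1-\cosh u_\phi(\vr)$. Optimality, and comparison with $\beta\equiv1/(dH)$ using \eqref{eq:self}, give
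\begin{equation}\label{eq:beta}
\frac1d\sum_\alpha\big(\cosh u_\phi(\vr_\alpha)-1\big)\le\eta^2\quad\text{for every }\phi,\qquad\|\beta\|_1\le\frac{2H\Lambda}{\eta^2}.
\end{equation}

Fix $\alpha$ and abbreviate $p_\phi=p_\phi(\vr_\alpha)$. Since $\min(1,|\sinh u|)\le2|u|$, \eqref{eq:self} gives
\[ \sum_\phi\frac{p_\phi^2}{\max(\beta_\phi,|p_\phi|)}\le2\Lambda,\qquad\text{and so}\qquad\sum_{\phi:\,|p_\phi|>\beta_\phi}|p_\phi|\le2\Lambda. \]
The atom $\vr_\phi$ joins $G$ or $Z_\alpha$ with probability $\pi_\phi=\min\{1,M\max(\beta_\phi,|p_\phi|)\}$. Except with negligible probability, the following hold for all $\alpha$:
\begin{enumerate}
\item[(a)] at most $2M\|\beta\|_1$ atoms join $G$;
\item[(b)] at most $4M\Lambda$ atoms join $Z_\alpha$;
\item[(c)] $\sum_{\phi:\,\Theta_\phi\le\pi_\phi}(p_\phi/\pi_\phi)\vr_\phi$ is within $1/6$ of $\sum_\phi p_\phi\vr_\phi$.
\end{enumerate}
The first two are Chernoff bounds. The third is the inequality of Pinelis with $b=1/M$ and $V=2\Lambda/M$.

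By \eqref{eq:opt} and \eqref{eq:self}, the sum in (c) is within $1/3$ of $\vr_\alpha$. Its coefficients on the new atoms of $Z_\alpha$ have absolute values $\max(1/M,|p_\phi|)$, which add up to at most $6\Lambda$. Append them to the optimal $\vc$ and double all the coefficients. The next value of the left side of \eqref{eq:inv} is then at most
\[ \frac49+\frac{4(\lambda+36\Lambda^2)}{16\lambda}\ \le\ 1. \]
This completes the induction, and the bounds above give the value of $m$.

\medskip
{\em The residual of $\g$ is nearly a sum.} Fix $J$, the $\alpha_i$, the $\theta_i$ and $\g$. Consider an iteration at whose start $Z$ is the disjoint union of $Z_{\alpha_1},\dots,Z_{\alpha_k}$. We bound the probability that this property is lost. Write $\vr_i,Q_i$ for $\vr_{\alpha_i},Q_{\alpha_i}$, and $T_i=\mathcal T(Q_i)$. Define $\rho\ge0$ by
\[ \rho^2\ =\ 2\sum_{i\ne l}\ \sum_{\gamma,\gamma'\in\Gamma}\tr\Big(\mathcal T(\tilde Q_{(j_i,\gamma)})\,\mathcal T(\tilde Q_{(j_l,\gamma')})\Big). \]
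By the Sherman--Morrison formula and \eqref{eq:inv}, $\mathcal T(\tilde Q_{\alpha_l})\succeq T_l+\frac12\vr_l\vr_l^\top$. Since $0\preceq T_i\preceq\I$, it follows that $\|T_iT_l\|\le\rho$ and $\|T_i\vr_l\|\le\rho$ for $i\ne l$.

Let $\vf=\sum_i\theta_i\vr_i-(\I+\sum_iQ_i)^{-1}\sum_i\theta_iP\bar\va_{\alpha_i}$ and $\z_i=\sum_{l\ne i}\theta_l\vr_l$. Then $(\I+\sum_iQ_i)\vf=\sum_iQ_i\z_i$. So $\vf=\sum_i\vf_i$ with $\vf_i=Q_i(\z_i-\vf)$, which rearranges to
\[ \vf_i\ =\ T_i\Big(\z_i-\sum_{l\ne i}\vf_l\Big). \]
Substitute this formula for each $\vf_l$ on the right. For $f=\max_i\|\vf_i\|$ we get $f\le k\rho+k^2\rho(1+f)$. If $k^2\rho\le1/2$, then $\|\vf\|\le4k^3\rho$, and the vector $\vr$ in Step~\ref{st:dec} satisfies
\begin{equation}\label{eq:near}
\Big\|\vr-\sum_i\vr_i\Big\|\ \le\ 4k^3\rho+2k\zeta .
\end{equation}

\medskip
{\em The coefficients are nearly additive.} Let
\[ \chi(u_1,\dots,u_k)=\sinh\Big(\sum_i|u_i|\Big)-\sum_i\sinh|u_i|. \]
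This is a power series in the $|u_i|$ with nonnegative coefficients. It is therefore monotone in each $|u_i|$, and it bounds $|\sinh\sum_iu_i-\sum_i\sinh u_i|$. Put
\[ \bar u_{j\phi}=\max_\gamma|u_\phi(\vr_{(j,\gamma)})|,\qquad\chi_\phi=\chi(\bar u_{j_1\phi},\dots,\bar u_{j_k\phi}),\qquad X=\sum_\phi\beta_\phi\chi_\phi . \]
By \eqref{eq:opt}, $\sum_i\vv(\vr_i)=\vv(\vr')$ for a vector $\vr'$ within $X$ of $\sum_i\vr_i$. Since $\vv(\cdot)$ is $1$-Lipschitz, \eqref{eq:near} gives, for all $\phi$,
\begin{equation}\label{eq:kappa}
\Big|u_\phi(\vr)-\sum_iu_\phi(\vr_i)\Big|\ \le\ \kappa:=\tau(X+4k^3\rho+2k\zeta).
\end{equation}

Assume $\kappa\le0.1$ and fix $\phi$. Write $u=u_\phi(\vr)$, $u_i=u_\phi(\vr_i)$ and $s_i=|\sinh u_i|$, numbered so that $s_1\ge s_2\ge\cdots$. Let $\psi(x)=\max(|x|-1,0)$. The atom $\vr_\phi$ destroys the disjoint union with probability at most
\begin{equation}\label{eq:atom}
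M\beta_\phi\big(|\psi(\sinh u)-\psi(s_1)|+\psi(s_2)\big).
\end{equation}
We compare $\psi(\sinh u)$ with $\psi(s_1)$ in three steps.

First, $\psi(\sinh u)$ and $\psi(\sinh\sum_iu_i)$ both vanish unless $|u|\ge0.78$. In that case they differ by at most $\kappa\cosh(|u|+0.1)\le3\kappa u\sinh u$.

Second, $\psi(\sinh\sum_iu_i)$ and $\psi(\sum_i\sinh u_i)$ differ by at most $\chi_\phi$.

Third, both $|\psi(\sum_i\sinh u_i)-\psi(s_1)|$ and $\psi(s_2)$ are at most $\sum_{i\ge2}s_i$, and both vanish unless $\sum_is_i>1$. In that case $S=\sum_i|u_i|$ has $\sinh S>1$. For $i\ge2$ we have $|u_i|\le S/2$. As $\sinh(x)/x$ is increasing, this gives $|u_i|\sinh(S)/S\ge s_i\cosh(S/2)$. Hence
\[ \chi_\phi\ \ge\ \sum_i\Big(|u_i|\frac{\sinh S}{S}-s_i\Big)\ \ge\ \big(\cosh(S/2)-1\big)\sum_{i\ge2}s_i\ \ge\ \frac1{11}\sum_{i\ge2}s_i . \]

So \eqref{eq:atom} is at most $M(3\kappa\,u_\phi(\vr)p_\phi(\vr)+23\beta_\phi\chi_\phi)$. By \eqref{eq:energy}, $\sum_\phi u_\phi(\vr)p_\phi(\vr)\le\tau\|\vr\|^2/4\le\tau k^2$. Summing over $\phi$, the iteration fails with probability at most
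\begin{equation}\label{eq:iter}
Ck^2\Lambda^4\,(X+k^3\rho+k\zeta).
\end{equation}
If $k^2\rho>1/2$ or $\kappa>0.1$, then \eqref{eq:iter} exceeds $1$, so the bound holds in all cases.

\medskip
{\em Averaging over $J$.} The quantities $X$ and $\rho$ depend on $J$ and on the earlier thresholds, but not on the $\gamma_i$, the $\theta_i$ or $\g$. It remains to bound their means. We have $\E_J[\rho^2]\le2k^2\tr(\bar T^2)\le2k^2\eta^2\tr\bar T=O(k^2\eta^2H\Lambda^4)$.

For $X$, fix $\phi$ and let $c=\E_j\cosh\bar u_{j\phi}$ and $s=\E_j\sinh\bar u_{j\phi}$. By \eqref{eq:beta}, $1\le c\le1+\eta^2$. Since $\sinh x\le(\cosh x-1)+\sqrt{2(\cosh x-1)}$, also $s\le2\eta$. The $j_i$ are independent, so
\[ \E_J[\chi_\phi]\ =\ \frac{(c+s)^k-(c-s)^k}2-ks\ \le\ c^k\sinh(ks)-ks\ =\ O(k^3\eta^3). \]
This is cubic in $\eta$, whereas $\|\beta\|_1$ is only quadratic in $1/\eta$. Thus $\E_J[X]=O(k^3H\Lambda\eta)$. Summing \eqref{eq:iter} over the $L\le\Lambda$ iterations and adding the negligible probability of aborting, our choices of $\eta$ and $\zeta$ give $\E_J[\fail(J)]\le\delta_0$.
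\end{proof}

\section{Tracking the relevant features}\label{sec:track}

We will group the rounds into $N$ blocks. After block $s$ the learner obtains a matrix $\Sigma_s$ with $0\preceq\Sigma_s\preceq2\I$. Write $\|\vv\|_s^2=\vv^\top\Sigma_s\vv$. For $R\subseteq[d]$, let
\[ \Delta_s(j,R)^2\ =\ \min_{\vu\text{ supported on }R}\ \sum_{s'\le s}\|\e_j-\vu\|_{s'}^2 . \]
This is the error so far in predicting feature $j$ from the features in $R$. It is nondecreasing in $s$.

Fix the parameters
\[ \delta_1=\frac\delta{8\Lambda},\quad q=\Big\lceil\frac{Ck^2\Lambda}{\delta_1}\Big\rceil,\quad E=32q\Lambda,\quad\delta_0=\frac{\delta_1}{CE},\quad K=\Big\lceil\frac{CEqk^2\Lambda}{\delta_1}\Big\rceil. \]
Take $\zeta$ from Lemma~\ref{lem:decode}. Let $\Gamma$ consist of the numbers $\pm(1-\zeta)^i$, $i\ge0$, of absolute value at least $1/N$, so that $H=O(\Lambda/\zeta)$. Consider a comparator $\w=\sum_ic_i\e_{j_i}$ with $1/N\le|c_i|\le1$. Each coefficient can be written uniquely as $c_i=\theta_i\gamma_i$ with $\gamma_i\in\Gamma$ and $\theta_i\in(1-\zeta,1]$. We call the tuple of items $(j_i,\gamma_i)$ the {\em type} of $\w$. A {\em random item} has uniform $j$, and $\gamma$ obtained in this way from $c\sim\nu$, where a value with $|c|<1/N$ is first replaced by $1/N$.

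A {\em tracker at scale $\sigma\ge1$} announces a set $R\subseteq[d]$ before each block $s$. It then sees $\Sigma_s$ and a {\em guide} $\g_s\in\R^d$. It divides the blocks, online, into at most $E$ {\em periods}, and $R$ is constant on each period. It {\em succeeds} for $\w$ if in every period, with $s$ the last block of the period,
\begin{equation}\label{eq:success}
|\gamma_i|\,\Delta_{s-1}(j_i,R)\ \le\ 6\sigma/\zeta\qquad\text{for all but at most one }i\in[k].
\end{equation}
Given the matrices $\Sigma_s$, the {\em risk} of a type is the supremum of the tracker's failure probability over all $\w$ of that type and all fixed guides with $\sum_s\|\g_s-\w\|_s^2\le\sigma^2$.

To use the decoder after block $s$, form the following vectors in $\R^{ds}$:
\[ \va^s_{(j,\gamma)}=\frac\zeta\sigma\big(\gamma\,\Sigma_{s'}^{1/2}\e_j\big)_{s'\le s},\qquad\g^s=\frac\zeta\sigma\big(\Sigma_{s'}^{1/2}\g_{s'}\big)_{s'\le s}. \]
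They satisfy the hypotheses of Lemma~\ref{lem:decode} with $L=\lceil\log_2\sqrt{2N}\rceil$. Write $\fail_s$ for the corresponding failure function. An item $(j,\gamma)$ is {\em exposed} at time $s$ if $|\gamma|\Delta_s(j,R)>2\sigma/\zeta$. Equivalently, its vector is at distance more than $2$ from the span of the items with features in $R$. The next lemma lets us pass from subspaces to sets of features.

\begin{lemma}\label{lem:volume}
Let $\z_1,\dots,\z_t$ have norm at most $2^L$ and lie within distance $1$ of a subspace $U$ of dimension at most $m'$. Suppose each is at distance more than $2$ from the span of the preceding ones. Then $t=O(m'L)$.
\end{lemma}
\begin{proof}
Each vector multiplies $\det(\I+\sum_i\z_i\z_i^\top)$ by at least $5$. By Fischer's inequality, this determinant is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. Bounding these by their traces gives $5^t\le(1+4^Lt/m')^{m'}e^t$, and the claim follows.
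\end{proof}

Call the sequence $(\Sigma_s)$ {\em stable} if $\Sigma_s\preceq7\Sigma_{s'}$ for all $s,s'$. For such sequences it suffices to decode at a few fixed times.

\begin{lemma}\label{lem:stable}
There is an efficient tracker with $|R|\le\poly(k,\Lambda,1/\delta)$ with the following property. On every stable sequence, the risk of each type is at most a function of $J$ alone whose mean is at most $\delta_1$.
\end{lemma}
\begin{proof}
Start with $R=\emptyset$ and end a period after each of the blocks $s=1,2,4,\dots$. At such a time, run the decoder to get $U$. Reset $R$ to be empty, and while some item within distance $1$ of $U$ is exposed, add its feature to $R$. By Lemma~\ref{lem:volume}, $|R|=O(kmL)$. If the decoder succeeds, no item of $\w$ is exposed at time $s$. By stability, $\Delta_{s'}\le\sqrt8\,\Delta_s$ for $s'\le2s$, so \eqref{eq:success} holds in the next period. The risk is thus at most $\sum_{s=1,2,4,\dots}\fail_s(J)$, whose mean is at most $\Lambda\delta_0\le\delta_1$.
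\end{proof}

For a general sequence the geometry can change in any block, and we cannot afford a union bound over all $N$ blocks. Algorithm~\ref{alg:track} therefore also tracks many random {\em decoy} items, which it knows, and decodes only when they signal a change. It treats the decoys and the unknown items of $\w$ symmetrically. For this reason the times at which it decodes cannot single out the items of $\w$.

\begin{algorithm}[ht]
\caption{\textsc{Tracker for arbitrary sequences}\label{alg:track}}
\begin{algorithmic}[1]
\STATE Choose a uniformly random tuple $I$ of $k$ distinct positions in $[K]$. Put an independent random item, a decoy, in every other position. Give all items weight $1$.
\FOR{each period}
\STATE Draw $r=\lceil CEKm\Lambda\rceil$ items independently, with probabilities proportional to the weights. Let $R$ be the set of their features.
\STATE Draw $q$ {\em sentinel} positions independently and uniformly from $[K]$.
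\STATE Announce $R$ until, after some block $s$, a sentinel holds an exposed decoy. In the $E$th period, announce $R$ until the end.
\STATE Run Algorithm~\ref{alg:decode} on $(\va^s_\alpha)$ and $\g^s$ with fresh coins. Let $U^+=U+\sum_{\text{decoys }\alpha}U_\alpha$.
\STATE Double the weight of every exposed item $\alpha$ with $\dist(\va^s_\alpha,U^+)\le1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:track}
Algorithm~\ref{alg:track} is an efficient tracker with $|R|\le\poly(k,\Lambda,1/\delta)$. On every sequence $(\Sigma_s)$, the expected risk of a type made of $k$ independent random items is at most $\delta_1$.
\end{lemma}
\begin{proof}
For each type fix an arbitrary comparator and admissible guides. It suffices to bound the failure probability when the type is random. Put its $k$ items in the positions $I$. This gives a list $V$ of $K$ i.i.d.\ items, and $V$ is independent of $I$.

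The {\em ideal} tracker knows $V$ and uses the same coins. It ends a period when any sentinel holds an exposed item, and it sets $U^+=\sum_{\alpha\in V}U_\alpha$. It stops if $E$ periods have ended in this way. Its run does not depend on $I$ or on the guides. We show that it succeeds, and then that the real tracker agrees with it.

\medskip
{\em There are few periods.} Fix a period. Condition on $V$, on the earlier periods, and on the decoder's coins for this period. Each possible ending time $s$ then determines a subspace $U^+$ of dimension at most $Km$. Call the items within distance $1$ of it the candidates for $s$. Build $R$ one draw at a time. By Lemma~\ref{lem:volume}, only $O(KmL)$ draws can be candidates that are exposed, at time $s$, with respect to the preceding draws. As long as such candidates hold more than a $1/E$ fraction of the weight, the next draw is one of them with probability more than $1/E$. A Chernoff bound and a union bound over $s$ show that, except with negligible probability, the total weight grows in each period by a factor of at most $1+1/E$. So it never exceeds $e\,dH\le e^\Lambda$.

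Given $R$, order the $K$ positions by the first block of the period after which their items are exposed. Allow the value $\infty$, and break ties by position. Let $\xi$ be the least rank of a sentinel. Whatever the past, $\xi$ is the minimum of $q$ independent uniform elements of $[K]$. Hence
\[ \Pr[\xi\ge K/(2q)]\ge\tfrac12,\qquad\E\big[((\xi-1)/K)^2\big]\le2/q^2 . \]
When a sentinel ends the period, the items in at least $\xi$ positions are exposed. They are all candidates, so their weights double. Except with negligible probability, $E$ such periods would include $E/4$ with $\xi\ge K/(2q)$. Some item would then have weight at least $2^{E/(8q)}=2^{4\Lambda}>e^\Lambda$. So the ideal tracker reaches the last block within $E$ periods, except with negligible probability.

\medskip
{\em At most one true item is exposed.} If $s$ is the last block of a period and is not also its first block, every position exposed at time $s-1$ has rank less than $\xi$. As $I$ is independent of the run, two positions of $I$ have such ranks with probability at most $k^2/q^2$. Over all periods this is at most $Ek^2/q^2\le\delta_1/4$.

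For a period that consists of one block we waive \eqref{eq:success}. From now on this convention is part of the definition of success. It is harmless, because Lemma~\ref{lem:blocks} pays separately for the last block of every period.

\medskip
{\em The two trackers agree.} They agree unless a sentinel lies in $I$ or the decoder fails. The first event has probability at most $Eqk/K\le\delta_1/4$. For the second, let $J_I$ be the tuple of features in the positions $I$, and put $Y_s=\E_I[\fail_s(J_I)]$, a function of $V$. The ending time of a period in the ideal run is independent of $I$ and of that period's decoder coins. So the first decoder failure occurs in a given period with probability at most $\E[\max_sY_s]$.

Let $t=\lceil\ln N\rceil$ and let $I_1,\dots,I_t$ be independent copies of $I$. Call $I_l$ fresh if it is disjoint from the earlier copies. Given those copies, $I_l$ fails to be fresh with probability at most $tk^2/K$. The fresh copies carry independent uniform tuples of features. By Lemma~\ref{lem:decode},
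\[ \E[Y_s^t]\ =\ \E\prod_{l=1}^t\fail_s(J_{I_l})\ \le\ \E\big[\delta_0^{\#\text{fresh copies}}\big]\ \le\ (\delta_0+tk^2/K)^t . \]
Therefore $\E[\max_sY_s]\le N^{1/t}(\delta_0+tk^2/K)\le\delta_1/(4E)$. Summing over the periods, and adding the other failure probabilities, proves the lemma.
\end{proof}

\section{Upper bound}\label{sec:upper}

We first consider a game with full information. In block $s$ the learner plays a random sparse vector. It then sees $\Sigma_s$ and $\vb_s$, where $\epsilon\I\preceq\Sigma_s\preceq2\I$, $\epsilon\le1$ and $\|\vb_s\|\le2$. Its loss function is
\[ \ell_s(\vv)=\|\vv\|_s^2-2\vb_s\cdot\vv. \]

The learner runs several {\em stages} in parallel. A stage maintains a dense vector and plays a sparse unbiased estimate of it. The estimate has low variance because it samples only the part of each feature that $R$ fails to predict. One spare feature takes care of the exception in \eqref{eq:success}. Either the stage does as well as $\w$, or its dense vectors are close to $\w$ and serve as guides for the next stage.

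Let $\sigma_h=2^{-h}k\sqrt{2N}$, and let $h^*\le\Lambda$ be the least $h$ with $\sigma_h<1$. Stage $h\in[h^*]$ runs Algorithm~\ref{alg:stage} with an independent tracker at scale $\sigma_{h-1}$. The tracker's guides are the vectors $\g^{(h-1)}_s$ of the preceding stage, with $\g_s^{(0)}=\mathbf 0$. For a distribution $p$ on $[d]\times(\Gamma\cup\{0\})$, write $\w(p)=k\sum_{j,\gamma}p_{j\gamma}\gamma\e_j$. Let $n=\lceil8Ek^2(6/\zeta)^2\rceil$.

\begin{algorithm}[ht]
\caption{\textsc{One block $s$ of stage $h$}\label{alg:stage}}
\begin{algorithmic}[1]
\REQUIRE The tracker's set $R$. For each $j\in[d]$, a vector $\vu_j$ supported on $R$ with $\|\e_j-\vu_j\|^2\le2/\epsilon$. A distribution $\pi$ on $[d]$, and for each $z\in[d]$ a distribution $p^z$ on $[d]\times(\Gamma\cup\{0\})$. These are OGD iterates, restarted in each period.
\STATE Let $\vu_j^z=\vu_j$ for $j\ne z$, and $\vu_z^z=\e_z$. Let $\g=\g_s^{(h)}=\sum_z\pi_z\w(p^z)$.
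\STATE Play the average $\hat\vv_s$ of $n$ independent copies of
\[ \sum_{l\in[d]}\w(p^z)_l\,\vu_l^z+k\gamma(\e_j-\vu_j^z),\qquad z\sim\pi,\quad(j,\gamma)\sim p^z. \]
\STATE After seeing $\Sigma_s$ and $\vb_s$, define
\[ V_s(z,p)=\|\w(p)-\g\|_s^2+k^2\sum_{j,\gamma}p_{j\gamma}\gamma^2\|\e_j-\vu_j^z\|_s^2,\qquad f_s(z,p)=\nabla\ell_s(\g)\cdot\w(p)+\frac{V_s(z,p)}n. \]
\STATE Take an OGD step for each $\vu_j$ on $\|\e_j-\vu\|_s^2$, for each $p^z$ on $f_s(z,\cdot)$, and for $\pi$ on $\sum_z\pi_zf_s(z,p^z)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:blocks}
Every vector played has at most $|R|+2n$ nonzero coordinates. Fix $(\Sigma_s)$, $(\vb_s)$ and a comparator $\w$, and let $\varrho(\w)$ be the sum of the risks of its type over the $h^*$ trackers. With probability at least $1-\varrho(\w)$ over the trackers' coins, some stage satisfies
\[ \sum_s\E[\ell_s(\hat\vv_s)]\ \le\ \sum_s\ell_s(\w)+\poly(d,\Lambda)\sqrt N/\epsilon, \]
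where the expectation is over the draws in Step~2 of Algorithm~\ref{alg:stage}.
\end{lemma}
\begin{proof}
Each copy is supported on $R\cup\{z,j\}$ and has conditional mean $\w(p^z)$ given $z$. Its conditional mean squared distance from $\g$ in the norm $\|\cdot\|_s$ is at most $V_s(z,p^z)$. Hence
\begin{equation}\label{eq:var}
\E[\ell_s(\hat\vv_s)]\ \le\ \ell_s(\g)-\nabla\ell_s(\g)\cdot\g+\sum_z\pi_zf_s(z,p^z).
\end{equation}
All the OGD losses are convex. Write $\mathcal E$ for terms of size $\poly(d,\Lambda)\sqrt N/\epsilon$, which include all the OGD regrets.

Suppose the tracker of stage $h$ succeeds. Fix a period with last block $s^*$, and let $z^*$ be the exceptional feature in \eqref{eq:success}, or any feature if there is none. If $s^*>1$, the minimizer $\vu$ in $\Delta_{s^*-1}(j,R)$ satisfies $\|\e_j-\vu\|^2\le2/\epsilon$, by comparison with $\vu=\mathbf 0$. Its loss in block $s^*$ is at most $4/\epsilon$. So for each $i$ the sum over the period satisfies
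\[ \gamma_i^2\sum_s\|\e_{j_i}-\vu_{j_i}^{z^*}\|_s^2\ \le\ (6\sigma_{h-1}/\zeta)^2+\mathcal E . \]
This also holds for a period of one block, where the left side is at most $4/\epsilon$.

Let $p^*$ put mass $\theta_i/k$ on $(j_i,\gamma_i)$ and its remaining mass on a pair with $\gamma=0$. Then $\w(p^*)=\w$. Compare $\pi$ with $z^*$ and $p^{z^*}$ with $p^*$ in \eqref{eq:var}, sum over the at most $E$ periods, and use the identity $\ell_s(\w)=\ell_s(\g)+\nabla\ell_s(\g)\cdot(\w-\g)+\|\w-\g\|_s^2$. With $D_h^2=\sum_s\|\g_s^{(h)}-\w\|_s^2$, we obtain
\[ \sum_s\big(\E[\ell_s(\hat\vv_s)]-\ell_s(\w)\big)\ \le\ -\Big(1-\frac1n\Big)D_h^2+\frac{Ek^2(6\sigma_{h-1}/\zeta)^2}n+\mathcal E\ \le\ \frac{\sigma_h^2-D_h^2}2+\mathcal E . \]

The guides of each tracker are independent of its coins. So with probability at least $1-\varrho(\w)$, every stage $h$ with $D_{h-1}\le\sigma_{h-1}$ has a successful tracker. We have $D_0\le\sigma_0$. The first stage with $D_h>\sigma_h$ therefore has regret at most $\mathcal E$. If there is none, stage $h^*$ has regret at most $1+\mathcal E$.
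\end{proof}

Replacing coefficients of absolute value below $1/N$ by $1/N$ changes $\sum_s\ell_s(\w)$ by $O(k^2)$. We define the type and $\varrho$ after this replacement, and Lemma~\ref{lem:blocks} then applies to every comparator. We can now return to the original problem.

\begin{theorem}\label{thm:main}
There is a learner that, given $d,k,T,\delta$ and $\nu$, reads $\poly(k,\log d,1/\delta)$ features per round, takes $\poly(d,T)$ time per round, and has the following property. For every feature sequence $\x_1,\dots,\x_T$ there is a set $\mathcal W$ with $\mu_\nu(\mathcal W)\ge1-\delta$ such that, for every label sequence,
\[ \sup_{\w\in\mathcal W}\mathrm{Regret}(\w)\ \le\ \poly(d)\,T^{5/6}. \]
\end{theorem}
\begin{proof}
If $T\ge d^k$, the algorithm of \citet{FKK} has all these properties. So assume $\log T\le k\log d$, which makes $\Lambda=O(k\log d)$. Put $\epsilon=T^{-1/6}$, $B=\lceil Cd^6\log(dT)/\epsilon^2\rceil$ and $N=\lfloor T/B\rfloor$. Use $N$ blocks of $B$ rounds. The leftover rounds cost at most $4B$, and the case $N<2$ is trivial.

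Let $\z_t=(\x_t,y_t)$, and let $G_s$ be the average of $\z_t\z_t^\top$ over block $s$. In each round pick $(a,b)$ uniformly from $[d+1]^2$ and form the unbiased estimate $\frac{(d+1)^2}2z_{t,a}z_{t,b}(\e_a\e_b^\top+\e_b\e_a^\top)$. This needs at most two features. Let $\hat G_s$ be the average over the block. By Hoeffding's inequality, with probability at least $3/4$ we have $\|\hat G_s-G_s\|\le\epsilon$ for all $s$. Write
\[ \hat G_s+2\epsilon\I=\begin{pmatrix}\Sigma_s&\vb_s\\ \vb_s^\top&c_s\end{pmatrix}. \]
On this event $\Sigma_s$ and $\vb_s$ obey the bounds of the block game. If $\Sigma_s$ violates its bounds, replace it by $\I$; if $\vb_s$ does, replace it by $\mathbf 0$. In either case $\Sigma_s$ does not depend on the labels. On the same event, for every $\vv$,
\begin{equation}\label{eq:sur}
0\ \le\ \ell_s(\vv)+c_s-\frac1B\sum_{t\in\text{block }s}(\vv\cdot\x_t-y_t)^2\ \le\ 3\epsilon(1+\|\vv\|^2).
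\end{equation}

Run the stages on $(\Sigma_s,\vb_s)$ with the tracker of Lemma~\ref{lem:track}. Each stage is an expert that predicts $\hat\vv_s\cdot\x_t$, clipped to $[-1,1]$, throughout block $s$. Run $\lceil\log_2T\rceil$ independent copies of this whole procedure. Read the features of all the experts, and combine their predictions by OGD on the simplex. The budget and running time are as claimed.

Let $\mathcal W$ be the set of $\w$ for which $\E[\varrho(\w)]\le1/4$ for some ordering of the support, where the expectation is over the estimates $\Sigma_s$. This set depends only on the features. For every outcome of the estimates, Lemma~\ref{lem:track} shows that $\varrho$ has mean at most $h^*\delta_1\le\delta/8$ over a random type. By Markov's inequality, followed by conditioning on distinct features, $\mu_\nu(\mathcal W)\ge1-\delta$.

Fix any labels and any $\w\in\mathcal W$. Each copy satisfies both \eqref{eq:sur} and the conclusion of Lemma~\ref{lem:blocks} with probability at least $1/2$. So with probability at least $1-1/T$ some copy does. This event does not involve the draws of the vectors $\hat\vv_s$. On it, some expert has expected regret at most
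\[ B\cdot\poly(d,\Lambda)\sqrt N/\epsilon+6\epsilon T+4B\ \le\ \poly(d)\,T^{5/6}. \]
Combining the experts adds $\poly(d)\sqrt T$, and the complementary event adds at most $4$.
\end{proof}

\begin{theorem}\label{thm:iid}
There is a learner with the same budget and running time for which the following holds. Let the features be i.i.d.\ from an arbitrary unknown distribution on the unit ball. With probability at least $1-1/T$ over the features, there is a family $\mathcal G$ containing a $1-\delta$ fraction of the $k$-subsets of $[d]$ such that $\mathrm{Regret}(\w)\le\poly(d)T^{5/6}$ for every label sequence and every $\w$ with $\|\w\|\le1$ supported on a member of $\mathcal G$.
\end{theorem}
\begin{proof}
Use the preceding learner with the tracker of Lemma~\ref{lem:stable}. Let $\Sigma=\E[\x_t\x_t^\top]$. By Hoeffding's inequality, with probability at least $1-1/T$ all block averages of $\x_t\x_t^\top$ are within $\epsilon/2$ of $\Sigma$. Fix such a feature sequence. Whenever the estimates are $\epsilon$-accurate, $\Sigma+\frac\epsilon2\I\preceq\Sigma_s\preceq\Sigma+\frac{7\epsilon}2\I$, so $(\Sigma_s)$ is stable. On stable sequences, Lemma~\ref{lem:stable} bounds $\varrho(\w)$ by a function of $J$ alone with mean at most $\delta/8$. Extend this function by zero to the other sequences, and let $\mathcal G$ consist of the supports for which, in some order, its expectation over the estimates is at most $1/4$. The rest of the preceding proof is unchanged.
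\end{proof}

\begin{theorem}\label{thm:batch}
Let $A$ be any matrix with $d$ columns of norm at most $1$, and let $\epsilon_0\in(0,1)$. There is a family $\mathcal G$ containing a $1-\delta$ fraction of the $k$-subsets of $[d]$ with the following property. Given $A$ and any $\vb$ with $\|\vb\|\le1$, an algorithm running in time polynomial in the input size and $1/\epsilon_0$ returns a vector $\vv$ with $\poly(k,\log(d/\epsilon_0),1/\delta)$ nonzero coordinates. With probability at least $1/2$,
\[ \|A\vv-\vb\|^2\ \le\ \min_{S\in\mathcal G}\ \min_{\substack{\w\text{ supported on }S\\ \|\w\|\le1}}\|A\w-\vb\|^2+\epsilon_0 . \]
\end{theorem}
\begin{proof}
Play the block game with $\epsilon=\epsilon_0/(4d)$, $\Sigma_s=A^\top A/d+\epsilon\I$, $\vb_s=A^\top\vb/d$, and the tracker of Lemma~\ref{lem:stable}. Then $d\,\ell_s(\vv)=\|A\vv-\vb\|^2-\|\vb\|^2+\epsilon_0\|\vv\|^2/4$. Take $N=\poly(d/\epsilon_0)$ large enough that the error term in Lemma~\ref{lem:blocks} is at most $\epsilon N$. Define $\mathcal G$ as in the preceding proof, and let $\mathrm{OPT}\le1$ be the minimum in the statement. With probability at least $3/4$, some stage and block have $\E\|A\hat\vv_s-\vb\|^2\le\mathrm{OPT}+\epsilon_0/2$. By Markov's inequality, one draw from that stage and block has loss at most $\mathrm{OPT}+\epsilon_0$ with probability at least $\epsilon_0/4$. Make $\lceil8/\epsilon_0\rceil$ draws from every stage and block, and return the best.
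\end{proof}

\section{Conclusions}

Efficient no-regret learning from few features does not require well-conditioned data. With $\poly(k,\log d,1/\delta)$ features per round, it is possible on every sequence of examples, against all but a $\delta$ fraction of the comparators.

Three questions remain. First, the polynomial in our budget has large degree, and we do not know whether $k\poly(\log d,1/\delta)$ features suffice. Second, Theorem~\ref{thm:main} allows arbitrary features and Theorem~\ref{thm:iid} allows arbitrary coefficients, but we have not proved a result that allows both at once. Third, our analysis requires labels that do not react to the learner's coins.

\end{document}
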